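# Optimal Gradient Convergence for Fair Online Oblique Forests of Any Height

Claude

*Autonomous unpublished manuscript*

## Abstract

Aranyani (Basu Roy Chowdhury et al., 2024) trains a forest of soft oblique trees under a group fairness penalty, keeping only aggregate statistics of the data stream. Its main theorem bounds the average squared gradient norm after $T$ instances by $O(T^{-1/2})$ plus a non-vanishing term of order $4^h$, where $h$ is the tree height. General variance-reduced methods reach $O(T^{-2/3})$. For sigmoid gates and analytic losses such as cross-entropy, we show that the minimax rate is $\Theta(\log T/T)$, with constants independent of the height, the number of trees, the input dimension and the distribution. Our learner stores no instances. In fixed input dimension, its additional memory is polylogarithmic in $T$. A second learner uses memory and time per instance linear in the model size and attains $\mathrm{polylog}(T)/T$ uniformly over distributions. With any fixed weight decay, this bound is also independent of the size of the forest and of the dimension.

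## 1 Introduction

Classifiers that screen applicants or moderate content are often trained while in use, and they may be forbidden to retain their inputs. Group fairness penalties are difficult to optimize in this setting, because they are nonlinear functions of group averages that change whenever the model changes.

Basu Roy Chowdhury et al. (2024) penalize the disparity at each node of an oblique forest and estimate it by running averages. They bound the average squared gradient norm by
$$\Psi_T\le\epsilon+2^{2h-2}\lambda^2\delta^2B^2\qquad\text{for }T\gtrsim\epsilon^{-2}.$$
Here $\lambda$ and $\delta$ are parameters of the penalty and $B$ bounds the inputs. The second term does not decrease with $T$. They observe a much milder dependence on $h$ in experiments and leave its explanation open.

Variance reduction for compositional objectives removes such a term and gives the rate $T^{-2/3}$ (Zhang & Xiao, 2019; Jiang et al., 2022). That rate is optimal for general stochastic gradient oracles with mean-squared smoothness (Arjevani et al., 2023).

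In this paper, we use the structure of the forest to go below $T^{-2/3}$ and determine the optimal rate. In the table, $m$ is the number of internal nodes and $d$ is the input dimension. A constant is *size-free* if it is independent of the height, the number of trees and $d$. All our upper bounds are non-asymptotic and uniform over distributions.

| Result | Order of $\Psi_T$ | Size-free | Memory |
|---|---|---|---|
| Basu Roy Chowdhury et al. | $T^{-1/2}+4^h\lambda^2\delta^2B^2$ | no | $O(md)$ |
| **Theorem 1** | $\log T/T$ | yes | $O(md)+O_d(\log^dT)$ |
| Theorem 2(a), any smooth gate | $T^{-2/3}\log T$ | yes | $O(md)$ |
| Theorem 2(b) | $\mathrm{polylog}(T)/T$ | no | $O(md)$ |
| **Theorem 2(c)**, with weight decay | $\mathrm{polylog}(T)/T$ | yes | $O(md)$ |
| Theorem 3, lower bound | $\log T/T$ | yes | unrestricted |

The remaining sections (a) define the forest (Section 2), (b) give the objective and the two learners (Section 3), (c) state the guarantees (Section 4), and (d) discuss earlier work (Section 5). All proofs are in Appendix A.

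## 2 Oblique Decision Trees

We absorb each node's bias into a constant input coordinate. Norms of matrices are Frobenius norms, except for derivatives of order two or more and Jacobians, where we use operator norms.

**Definition 1 (Soft-routed oblique forest).** A forest consists of $|\mathcal T|$ complete binary trees of height $h$, with $m$ internal nodes in total. Node $j$ has a weight $w_j\in\mathbb R^d$, the $j$-th row of $\Theta\in\mathbb R^{m\times d}$. Leaf $l$ has a value $\theta_l\in\mathbb R^c$. Given an input $x$, put $z=\Theta x$. Choose a tree uniformly and walk down from its root, turning left at node $j$ with probability $g(z_j)$. The output is $f(z)=\sum_lp_l(z)\theta_l$, where $p_l(z)$ is the probability of ending at $l$.

Let $|j|$ be the depth of node $j$, with roots at depth zero. Let $P_j(z)$ be the probability of visiting $j$, and let $f_j^L,f_j^R$ be the outputs of its two subtrees. Then
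$$\partial_jf=P_j\,g'(z_j)\,(f_j^L-f_j^R).\tag{1}$$

## 3 Fair Forests from Aggregate Statistics

### 3.1 Problem Formulation

At time $t$ the learner predicts on $x_t$ using parameters $\Theta_t$ chosen from the earlier instances. It then sees the label $y_t$ and the protected attribute $a_t\in\{0,1\}$. The disparity of a node with weight $w$ is
$$\mathcal F(w)=\mathbb E[g(w^\top x)\mid a=0]-\mathbb E[g(w^\top x)\mid a=1].$$
Let $H_\delta(u)$ be the standard Huber function, equal to $u^2/2$ for $|u|\le\delta$ and to $\delta(|u|-\delta/2)$ otherwise. Write $\psi=H_\delta'$. The objective is
$$\Phi(\Theta)=\mathbb E\,\mathcal L(f(\Theta x),y)+\sum_j\Omega(w_j),\qquad \Omega(w)=\lambda H_\delta(\mathcal F(w))+\frac\mu2\|w\|^2 .\tag{2}$$
The case $\mu=0$ is the Aranyani objective, and $\mu>0$ adds weight decay. As in the original analysis, gradients are taken with respect to the node parameters. The leaves are fixed vectors of norm at most one.

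The original analysis assumes that the iterates stay in $\mathcal K=\{\|\Theta\|\le R\}$. We enforce this with the Euclidean projection $\Pi$ onto $\mathcal K$, and measure
$$s(\Theta)=\operatorname{dist}\big(0,\nabla\Phi(\Theta)+\mathcal N(\Theta)\big),\qquad \Psi_T=\frac1T\sum_{t=1}^T\mathbb E\,s(\Theta_t)^2,$$
where $\mathcal N$ is the normal cone of $\mathcal K$. In the interior, $s=\|\nabla\Phi\|$. The original theorem is written with the estimated gradient, but the result of Ajalloeian & Stich (2020) that it invokes bounds the true gradient, as we do.

Fix any initial point $\Theta_0\in\mathcal K$. Both learners work in epochs and predict with the output of the last completed epoch, initially $\Theta_0$. Below, $L$ is the smoothness constant from Lemma 1.

### 3.2 Offline Setting

Given $n$ instances, let $\widehat\Phi$ be (2) with empirical averages in place of expectations. If a group is absent, set the empirical disparity $\widehat{\mathcal F}$ to zero.

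The *descent routine* for such an objective starts at $\Theta_0$, takes $n$ projected gradient steps with step size $1/L$, and returns the endpoint of the shortest step. Running it on $\widehat\Phi$ requires the stored instances.

### 3.3 Online Setting

The **table learner** replaces the instances by weights on a fixed grid. Epoch $k\ge0$ consists of the $n=2^k$ instances with $2^k\le t<2^{k+1}$. Put $q=\lceil C_d\log(2n)\rceil$, where $C_d$ is sufficiently large and independent of the forest. Let
$$\Xi=\{B\cos(i\pi/q):0\le i\le q\}^d,$$
and let $(\ell_\xi)_{\xi\in\Xi}$ be the tensor Lagrange basis on this grid.

1. Start the epoch with an all-zero table $W$.
2. On receiving $(x,y,a)$, add $\ell_\xi(x)$ to $W[\xi,y,a]$ for every $\xi\in\Xi$, and discard the instance.
3. At the end, form $\widetilde\Phi$ from $\widehat\Phi$ by replacing each sum over instances by the $W$-weighted sum over table entries. Output the result of the descent routine on $\widetilde\Phi$.

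The table has $O((q+1)^d)$ entries for every height. The amortized number of forward and backward passes per instance is of the same order.

### 3.4 Training Procedure with Linear Memory

The **tracking learner** needs no grid. It divides the stream into *rounds*, each of which ends as soon as both groups have appeared in it. Let $(x,y)$ be the first instance of a round, and let $x^0,x^1$ be its first inputs from the two groups. The round's statistic $S(\Theta)=(v,\phi,u,J)$ is
$$\begin{aligned}v&=\nabla_\Theta\mathcal L(f(\Theta x),y),&\phi_j&=g(w_j^\top x^0)-g(w_j^\top x^1),\\ u&=g'(0)(x^0-x^1),&J_j&=g'(w_j^\top x^0)x^0-g'(w_j^\top x^1)x^1-u.\end{aligned}$$
It is a sum of contributions from single instances, so each contribution can be added to an aggregate on arrival. An aggregate $\widehat S=(\hat v,\hat\phi,\hat u,\hat J)$ gives the gradient estimate with rows
$$G_j=\hat v_j+\lambda\psi(\hat\phi_j)(\hat u+\hat J_j)+\mu w_j.\tag{3}$$

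For epoch $k\ge2$, put $I=2^k$ and
$$n_i=I^2\lceil I/i^2\rceil,\qquad \tau_i=K\sqrt{\log(ei)/n_i},$$
where $K$ is a sufficiently large size-free constant. Start at $\Theta=\Theta_0$ and run the following *segment* for $i=1,\dots,I$.

1. Set $\widehat S$ to the average of $S(\Theta)$ over $n_i$ fresh rounds.
2. Repeat $n_i$ times:
   - Compute $Y=\Pi(\Theta-G/L)$ and $r=L\|Y-\Theta\|$.
   - If $r\le\tau_i$, stop the search and output $Y$.
   - Otherwise let $\Theta^+$ be the point at distance $1/n_i$ from $\Theta$ towards $Y$. Add $S(\Theta^+)-S(\Theta)$, computed on one fresh round, to $\widehat S$. Set $\Theta=\Theta^+$.

If the search never stops, output $\Theta_0$. The search uses at most $2\sum_in_i\le6I^3$ rounds, and we pad the epoch to exactly $6I^3$ rounds. The learner uses $O(md)$ memory and a constant number of passes per instance, all on the current instance.

## 4 Theoretical Analysis

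Appendix A.1 lists the assumptions. Conditions (A1)–(A3) are boundedness and smoothness conditions and hold throughout. Condition (A4) asks for sigmoid gates, finitely many labels and an analytic loss. Size-free constants depend only on $B,R,\lambda,\delta,\mu$, the gate, the loss (including $c$ and the label set), and a lower bound $\pi_0$ on the group probabilities. The letter $C$ denotes a size-free constant unless we say otherwise.

We first show that height does not affect regularity.

**Lemma 1 (Size-Free Smoothness).** *There is a size-free $L\ge1$ such that $\|\nabla\Phi\|\le L$ on $\mathcal K$, and $\nabla\Phi$ and $\nabla\Omega$ are $L$-Lipschitz. The same holds for $\widehat\Phi$. Under (A4), the functions $\varphi_y(z)=\mathcal L(f(z),y)$ extend holomorphically to $\{\|\operatorname{Im}z\|\le\eta_0\}$ for a size-free $\eta_0\in(0,1]$, and $|\varphi_y|+\|\nabla\varphi_y\|\le C$ there.*

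Next, the gradient can be estimated everywhere at once, at a rate that does not involve the number of parameters.

**Lemma 2 (Uniform Gradient Estimation Error).** *Under (A4), the objective $\widehat\Phi$ built from $n$ instances satisfies*
$$\mathbb E\sup_{\mathcal K}\Big(\|\nabla\widehat\Phi-\nabla\Phi\|^2+|\widehat\Phi-\Phi|^2\Big)\le C/n.$$

The tracking learner spends about $\tau^{-2}$ rounds per unit of distance travelled at accuracy $\tau$. Smoothness alone allows a path of length $1/\tau$, which leads to the rate $T^{-2/3}$. The next lemma rules out such long paths: the objective takes few different values where its gradient is small.

**Lemma 3 (Nearly Critical Values).** *Assume (A4) and $\mu>0$. There is a size-free $\alpha>0$ with the following property. For a set $A$ of nodes, let*
$$\mathcal K_A=\{\Theta\in\mathcal K:\|w_j\|\le\alpha\text{ for all }j\notin A\}.$$
*For every $r>0$, the set*
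$$V_A(r)=\{\Phi(\Theta):\Theta\in\mathcal K_A,\ s(\Theta)\le r\}$$
*is covered by $C\log^C(e+1/r)$ intervals of length $r$, where $C$ may also depend on $|A|$. If $\mu=0$, the same holds with $\mathcal K$ in place of $\mathcal K_A$ and with $C$ depending also on $md$.*

Our main result follows from Lemmas 1 and 2.

**Theorem 1 (Optimal Gradient Norm Convergence).** *Assume (A4) and let $\mu\ge0$. The table learner satisfies, for all $t,T\ge1$,*
$$\mathbb E\,s(\Theta_t)^2\le\frac Ct,\qquad \Psi_T\le\frac{C\log(eT)}T,\qquad \mathbb E\,\Phi(\Theta_t)\le\Phi(\Theta_0)+\frac C{\sqrt t},$$
*with $C$ size-free. If each epoch instead outputs a global minimizer of $\widetilde\Phi$ on $\mathcal K$, the same bounds hold with $\min_{\mathcal K}\Phi$ in place of $\Phi(\Theta_0)$.*

Lemma 3 gives nearly the same rate with the memory of Aranyani.

**Theorem 2 (Convergence with Linear Memory).** *The tracking learner satisfies $\mathbb E\,\Phi(\Theta_t)\le\Phi(\Theta_0)+C/\sqrt t$. Moreover, both $\mathbb E\,s(\Theta_T)^2$ and $\Psi_T$ are at most:*

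- *(a) $C\,T^{-2/3}\log(eT)$, with $C$ size-free;*
- *(b) $C\log^C(eT)/T$ under (A4) with $\mu=0$, where $C$ may also depend on $md$;*
- *(c) $C\log^C(eT)/T$ under (A4) with $\mu>0$, where $C$ is size-free.*

Finally, storing the entire stream cannot improve the rate in Theorem 1.

**Theorem 3 (Lower Bound).** *Take sigmoid gates, the binary cross-entropy loss, $B=R=1$ and $\pi_0=1/2$. For all $h,d\ge1$, $\lambda,\mu\ge0$ and $\delta>0$, there is a tree of height $h$ with unit leaves such that every learner satisfies*
$$\sup_{\text{distributions}}\Psi_T\ge c_0\log(eT)/T,$$
*where $c_0>0$ is an absolute constant.*

## 5 Related Works

**Fairness.** The model, the node-level penalty and the restriction to aggregate statistics are due to Basu Roy Chowdhury et al. (2024). FERMI (Lowy et al., 2022) is a convergent stochastic method for a different fairness penalty.

**Stochastic optimization.** The recursion and normalized steps in Section 3.4 come from SARAH (Nguyen et al., 2017) and SPIDER (Fang et al., 2018). Compositional versions were developed by Zhang & Xiao (2019) and Jiang et al. (2022); see Jiang et al. (2026) for recent work. Theorem 2(a) has the known exponent, and its contribution is the size-free constant. Fatkhullin et al. (2022) obtain faster rates under a global Kurdyka–Łojasiewicz inequality, which forces every stationary point to be a global minimizer. We assume no such condition.

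**Estimation from summaries.** Uniform convergence of gradients was studied by Mei et al. (2018), with bounds that grow with the number of parameters, and by Foster et al. (2018), with dimension-free bounds for generalized linear models. Lemma 2 follows the contraction approach of the latter. To sum over exponentially many nodes, it uses a tree version of the performance difference identity of Kakade & Langford (2002). Polynomial summaries of data were used by Huggins et al. (2017), and interpolation of gradients in the data variable by Jadbabaie et al. (2020).

**Critical values and path length.** The quantitative Sard theorem is due to Yomdin (1983). D'Acunto & Kurdyka (2021) and Josz (2023) bound the lengths of gradient trajectories, with constants that depend on the dimension or on the function. Reduction to finitely many variables is the classical Lyapunov–Schmidt method, used for related purposes by Smale (1965) and Simon (1983). Lemma 3 makes this reduction uniform over forests and distributions.

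## 6 Conclusion

The minimax rate of gradient convergence for fair online oblique forests is $\Theta(\log T/T)$. It can be attained from aggregate statistics, with no residual term and no dependence on height or dimension.

These guarantees concern new update rules, and we make no claim about the unmodified Aranyani update. Our constants can be exponential in $(BR)^2$, and the logarithmic exponents in Theorem 2 are large. The table in Theorem 1 is economical only for small $d$. Whether a size-free rate near $1/T$ is possible with linear memory and no weight decay remains open.

## A Theoretical Proofs

### A.1 Assumptions

- **(A1)** The triples $(x_t,y_t,a_t)$ are i.i.d., $\|x_t\|\le B$, and each group has probability at least $\pi_0>0$.
- **(A2)** The parameter set is the ball $\mathcal K$ of radius $R$, and $\|\theta_l\|\le1$ for every leaf.
- **(A3)** The gate $g:\mathbb R\to[0,1]$ has an $L_g$-Lipschitz derivative. The gradient of $\mathcal L(\cdot,y)$ is bounded and Lipschitz on the unit ball, uniformly in $y$.
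- **(A4)** The gate is $g(z)=1/(1+e^{-z})$, the label set is finite, and each $\mathcal L(\cdot,y)$ is real-analytic on $\mathbb R^c$.

Apart from the explicit bound $\pi_0$, conditions (A1)–(A3) correspond to the boundedness and smoothness hypotheses of the original analysis. Classification with sigmoid gates and cross-entropy satisfies (A4).

### A.2 Proof of Lemma 1

**The forest output.** A nonnegative $L_g$-smooth function on $\mathbb R$ satisfies $g'^2\le2L_gg$. Applying this to $g$ and $1-g$ gives
$$g'^2\le4L_g\,g(1-g).$$
We may assume that $g$ is smooth with values in $(0,1)$: mollify it, mix it with the constant $1/2$, and pass to the limit afterwards.

Fix a unit vector $u\in\mathbb R^m$ and consider the walk of Definition 1. If it visits $j$, let $X_j$ be the derivative in direction $u$ of the log-probability of the branch taken there. Otherwise let $X_j=0$. Ordered by depth, the $X_j$ are martingale differences. Hence $X=\sum_jX_j$ satisfies
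$$\mathbb EX^2=\sum_j\mathbb EX_j^2=\sum_jP_ju_j^2\frac{g'(z_j)^2}{g(z_j)(1-g(z_j))}\le4L_g.$$
Let $\theta$ be the value of the final leaf. Differentiating the products $p_l$ gives
$$\partial_uf=\mathbb E[X\theta],\qquad \partial_u^2f=\mathbb E\Big[\Big(X^2-\sum_jX_j^2\Big)\theta\Big]+\sum_jP_jg''(z_j)u_j^2(f_j^L-f_j^R).$$
Thus $\|f\|\le1$, $\|\partial_uf\|\le2\sqrt{L_g}$ and $\|\partial_u^2f\|\le10L_g$. By the chain rule, $\nabla_\Theta\mathcal L(f(\Theta x),y)$ is bounded and Lipschitz in $\Theta$ with size-free constants.

**The penalty.** We have $\mathcal F(0)=0$, and $\nabla\mathcal F$ is bounded and Lipschitz. In particular $|\mathcal F(w)|\le C\|w\|$. Therefore $\nabla\Omega(w)=\lambda\psi(\mathcal F(w))\nabla\mathcal F(w)+\mu w$ is $C$-Lipschitz and vanishes at zero. Different nodes occupy orthogonal blocks, so the gradient of $\sum_j\Omega(w_j)$ is $C$-Lipschitz and has norm at most $CR$ on $\mathcal K$. The same argument applies to empirical averages.

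**Complex extension.** For the sigmoid, real $p$ and $|b|\le1$,
$$|g(p+ib)|+|1-g(p+ib)|=\frac{1+e^p}{|1+e^{p+ib}|}\le\frac1{\cos(b/2)}\le e^{b^2/4}.$$
Induction over subtrees gives $\sum_l|p_l(z)|\le\exp(\|\operatorname{Im}z\|^2/4)$, so $\|f(z)\|\le2$ when $\|\operatorname{Im}z\|\le1$. Cauchy's estimate then gives $\|f(z)-f(\operatorname{Re}z)\|\le4\|\operatorname{Im}z\|$ when $\|\operatorname{Im}z\|\le1/2$.

Each $\mathcal L(\cdot,y)$ is holomorphic and bounded on a complex neighbourhood of the real unit ball. So $\varphi_y$ is holomorphic and bounded on a tube of size-free width. Halving the width and applying Cauchy's estimate bounds its gradient. ∎

We record two consequences for later use.

**Perturbing the disparity.** Suppose that a population or empirical disparity $\mathcal F$ is replaced by $\mathcal F^*$, where for some $\varepsilon\le C$ and all $\|w\|\le R$,
$$|\mathcal F^*(w)-\mathcal F(w)|\le\varepsilon\|w\|,\qquad\|\nabla\mathcal F^*(w)-\nabla\mathcal F(w)\|\le\varepsilon.\tag{4}$$
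The function $\psi$ is $1$-Lipschitz with $\psi(0)=0$. Hence the penalty of node $j$ changes by at most $C\varepsilon\|w_j\|^2$, and its gradient by at most $C\varepsilon\|w_j\|$. The total penalty and its gradient therefore change by at most $C\varepsilon$ on $\mathcal K$.

**One projected step.** Let $\|G-\nabla\Phi(\Theta)\|\le\varepsilon$, $Y=\Pi(\Theta-G/L)$ and $r=L\|Y-\Theta\|$. Then $L(\Theta-Y)-G\in\mathcal N(Y)$, and so $\langle G,Y-\Theta\rangle\le-r^2/L$. For the point $\Theta'$ at distance $\gamma\le r/L$ from $\Theta$ towards $Y$, smoothness gives
$$s(Y)\le2r+\varepsilon,\qquad\Phi(\Theta')\le\Phi(\Theta)-\gamma(r-\varepsilon)+L\gamma^2/2.\tag{5}$$
Taking $\gamma=r/L$ yields
$$\Phi(Y)\le\Phi(\Theta)-r^2/(4L)+\varepsilon^2/L.\tag{6}$$

### A.3 Proof of Lemma 2

For a class $\mathcal G$ of real functions of $(x,y)$, define
$$\mathfrak R(\mathcal G)=\sup_{n,\,(x_t,y_t)}\frac1{\sqrt n}\,\mathbb E\sup_{\phi\in\mathcal G}\Big|\sum_{t=1}^n\epsilon_t\phi(x_t,y_t)\Big|,$$
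where $\|x_t\|\le B$ and the $\epsilon_t$ are independent random signs. The case $n=1$ shows that $\mathfrak R(\mathcal G)$ bounds every $|\phi|$. We use three standard facts.

- **(R1)** Linear functions with weights of norm at most $R$ have $\mathfrak R\le BR$.
- **(R2)** If each $\chi_y:\mathbb R^k\to\mathbb R$ is $M$-Lipschitz, then
$$\mathfrak R(\chi_y(\mathcal G_1,\dots,\mathcal G_k))\le\max_y|\chi_y(0)|+2\sqrt2M\sum_i\mathfrak R(\mathcal G_i).$$
This follows from vector contraction (Maurer, 2016), after adding zero to each class. Rescaling gives $\mathfrak R(\mathcal G_1\mathcal G_2)\le8\,\mathfrak R(\mathcal G_1)\mathfrak R(\mathcal G_2)$ for the class of products.
- **(R3)** The supremum inside the expectation has second moment at most $Cn\mathfrak R(\mathcal G)^2$. For i.i.d. data, $\mathbb E\sup_\phi|(\widehat{\mathbb E}-\mathbb E)\phi|^2\le C\mathfrak R(\mathcal G)^2/n$. These follow from the Efron–Stein inequality and symmetrization.

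Below, a function of $\Theta x$ stands for the class obtained as $\Theta$ ranges over $\mathcal K$.

**Visiting probabilities.** The function $\log P_j$ depends on the $|j|$ ancestors of $j$, and each partial derivative is at most one in absolute value. Also $P_j(0)=2^{-|j|}/|\mathcal T|$. On the ball $\|z\|\le B(R+1)$, it follows that
$$P_j\le P_j(0)\,e^{B(R+1)\sqrt{|j|}},$$
and the Lipschitz constant of $P_j$ is at most $\sqrt{|j|}$ times this bound. By (R1) and (R2), both $\mathfrak R(P_j)$ and the values of $P_j$ on that ball are at most
$$b_j:=\frac C{|\mathcal T|}\,2^{-|j|}(1+|j|)^{3/2}e^{B(R+1)\sqrt{|j|}}.$$
There are $|\mathcal T|2^i$ nodes at depth $i$, so
$$\sum_{|j|\ge i_0}b_j^2\le\frac C{|\mathcal T|}\sum_{i\ge i_0}2^{-i}(1+i)^3e^{2B(R+1)\sqrt i}.\tag{7}$$
The series converges. In particular, $\sum_jb_j^2\le C$.

**Outputs.** Let
$$\mathcal G_0=\Big\{x\mapsto\frac{g(w^\top x)-1/2}{\|w\|}:0<\|w\|\le R\Big\}.$$
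Each member is $w^\top x/\|w\|$ times a fixed bounded Lipschitz function of $w^\top x$. Hence $\mathfrak R(\mathcal G_0)\le C$.

Follow the walk driven by $z$, and record the output at $z=0$ of the subtree below the current position. Summing the expected increments gives
$$f(z)-f(0)=\sum_jP_j(z)\big(g(z_j)-\tfrac12\big)\big(f_j^L(0)-f_j^R(0)\big).$$
The last factor is a fixed vector of norm at most two. Let $Z_j$ be the supremum of the absolute Rademacher sum over the product class $P_j\mathcal G_0$. By (R2) and (R3), $\mathbb EZ_j^2\le Cnb_j^2$. The absolute Rademacher sum of any coordinate of $f-f(0)$ is at most
$$2\sum_j\|w_j\|Z_j\le2R\Big(\sum_jZ_j^2\Big)^{1/2}.$$
By (7), every coordinate of $f$ has $\mathfrak R\le C$. The same holds for $f_j^L$ and $f_j^R$, since they are trees with parameters of norm at most $R$.

**Task loss.** Facts (R2) and (R3) now give the required bound for the value of the task loss. By (1), row $j$ of its gradient, tested against a unit vector $u$, is
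$$P_j\,g'(z_j)\,\big\langle\nabla\mathcal L(f,y),f_j^L-f_j^R\big\rangle\,u^\top x.$$
As $\Theta$ and $u$ vary, this class has $\mathfrak R\le Cb_j$. So the supremum of the estimation error in row $j$ has second moment at most $Cb_j^2/n$. Summing over $j$ gives $C/n$.

**Penalty.** Let $\varepsilon$ be the least number for which (4) holds with $\mathcal F^*=\widehat{\mathcal F}$. Always $\varepsilon\le C$. Condition on the protected attributes, and apply (R3) within each group to $\mathcal G_0$ and to the functions $g'(w^\top x)u^\top x$. If both groups have at least $\pi_0n/2$ instances, the conditional second moment of $\varepsilon$ is at most $C/n$. The complementary event has probability at most $2e^{-\pi_0n/8}$. Thus $\mathbb E\varepsilon^2\le C/n$, and the perturbation bound after (4) finishes the proof. ∎

### A.4 Proof of Lemma 3

We begin with a known polynomial form of Yomdin's theorem, and include its short proof.

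**Proposition 1.** *Let $p$ be a real polynomial of degree at most $q\ge2$ in $k$ variables, let $\rho\le1$, and let $Z=\{\|u\|\le\rho:\|\nabla p(u)\|\le r\}$. Then $p(Z)$ is covered by $q^{C_k}$ intervals of length $r$, where $C_k$ depends only on $k$.*

*Proof.* We use the following consequence of cylindrical algebraic decomposition (Basu et al., 2006, Chapter 11). A subset of $\mathbb R$ defined by a first-order formula with boundedly many variables and polynomial conditions, each of degree $O(q)$, has $q^{O(1)}$ connected components.

For $v\in p(Z)$, let $\gamma(v)$ be the lexicographically least point of the compact set $Z\cap p^{-1}(v)$. Call $v$ regular if $\gamma$ is defined near $v$ and each of its coordinates is continuous and either constant or strictly monotone there. The monotonicity theorem for semialgebraic functions shows that only finitely many $v\in p(Z)$ are irregular. Regularity is expressed by a formula whose size depends only on $k$, so there are at most $q^{C_k}$ such points.

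The rest of $p(Z)$ consists of at most $q^{C_k}$ open intervals. On each, $\gamma$ is a continuous curve in $Z$ with monotone coordinates, so its length is at most $2k$. Since $p(\gamma(v))=v$ and $\|\nabla p\|\le r$ on $Z$, the interval has length at most $2kr$. Enlarging $C_k$ completes the proof. ∎

The next proposition removes the dependence on the ambient dimension.

**Proposition 2.** *Let $\mathcal E$ be holomorphic and bounded by $M$ on the complex ball of radius $\eta$ around a real point $\omega_0$, and real at real points. Suppose that $\nabla^2\mathcal E(\omega_0)$ has at most $k$ eigenvalues below $\kappa>0$. There are $\rho,C>0$, depending only on $M,\eta,k,\kappa$, such that for $0<r\le\rho$ the set*
$$\{\mathcal E(\omega):\omega\text{ real},\ \|\omega-\omega_0\|\le\rho,\ \|\nabla\mathcal E(\omega)\|\le r\}$$
*is covered by $C\log^C(e+1/r)$ intervals of length $r$.*

*Proof.* Take $\omega_0=0$. Cauchy's estimates bound the operator norms of the first three derivatives by $C$ on the ball of radius $\eta/2$. We may assume that the set is nonempty, so $\|\nabla\mathcal E(0)\|\le C\rho$.

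Write $\omega=(u,v)$, where $v$ lies in the span of the eigenvectors with eigenvalues at least $\kappa$. Then $u$ has dimension at most $k$. Let $H$ be the restriction of $\nabla^2\mathcal E(0)$ to the $v$-space, and put
$$Q_u(v)=v-H^{-1}\nabla_v\mathcal E(u,v).$$
Choose $\rho_1\le\min(1,\eta/4)$ so that $\|\partial_vQ_u\|\le1/2$ for complex $\|u\|,\|v\|\le\rho_1$. Since $\|Q_u(0)\|\le C(\rho+\|u\|)$, we can then choose $\rho\le\rho_1/4$ so that $\|Q_u(0)\|\le\rho_1/2$ for $\|u\|\le4\rho$.

For these $u$, the map $Q_u$ is a contraction of the ball $\|v\|\le\rho_1$ into itself. Its fixed point $\chi(u)$ is a uniform limit of holomorphic iterates. So $\chi$ is holomorphic, and it is real for real $u$. The function $\phi(u)=\mathcal E(u,\chi(u))$ is bounded by $M$ and satisfies $\nabla\phi(u)=\nabla_u\mathcal E(u,\chi(u))$.

Let $(u,v)$ be one of the points in the statement. Then $\|v-\chi(u)\|\le2\|v-Q_u(v)\|\le2r/\kappa$, and hence
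$$\|\nabla\phi(u)\|\le Cr,\qquad|\phi(u)-\mathcal E(u,v)|\le Cr.$$
The degree-$q$ Taylor polynomial of $\phi$ has error at most $M2^{-q}$ on $\|u\|\le2\rho$. Its gradient therefore has error at most $M2^{-q}/\rho$ on $\|u\|\le\rho$. Both errors are at most $r$ for $q=\lceil C\log(e+1/r)\rceil$. Apply Proposition 1 with threshold $Cr$, enlarge the intervals by $Cr$, and subdivide them. ∎

**Proof of Lemma 3.** The range of $\Phi$ on $\mathcal K$ has length at most $2RL$. So it suffices to treat $r\le r_0$, for a constant $r_0\le1$ chosen at the end. First let $\mu>0$.

Since $|\mathcal F(w)|\le C\|w\|$ and $\|\nabla^2\mathcal F\|\le C$, there is a size-free $\alpha$ such that $|\mathcal F|<\delta$ and $\lambda|\mathcal F|\,\|\nabla^2\mathcal F\|\le\mu/2$ on $\|w\|\le\alpha$. Thus
$$\tfrac\mu2\,\mathrm{Id}\preceq\nabla^2\Omega(w)\preceq L\,\mathrm{Id}\qquad(\|w\|\le\alpha).\tag{8}$$
In the rest of this proof, constants may depend on $|A|$.

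*Step 1: an analytic Lagrangian.* For each $j\in A$, choose one of the three polynomial pieces $H_j$ of $H_\delta$. There are $3^{|A|}$ choices. We fix one and consider only the points of $\mathcal K_A$ where these pieces apply. Define
$$\begin{aligned}\mathcal E_0(\Theta)&=\mathbb E\,\varphi_y(\Theta x)+\lambda\sum_{j\in A}H_j(\mathcal F(w_j)),\\ \mathcal E_1(\Theta)&=\frac\lambda2\sum_{j\notin A}\mathcal F(w_j)^2+\frac\mu2\|\Theta\|^2,\\ \mathcal E(\Theta,\nu)&=\mathcal E_0(\Theta)+\mathcal E_1(\Theta)+\frac{\nu^2}2(\|\Theta\|^2-R^2).\end{aligned}$$
If such a point has $s(\Theta)\le r$, there is a real $\nu$ with
$$\nu^2\le(L+1)/R,\qquad\nu(\|\Theta\|^2-R^2)=0,\qquad\|\nabla\Phi(\Theta)+\nu^2\Theta\|\le r.$$
Then $\mathcal E(\Theta,\nu)=\Phi(\Theta)$ and $\|\nabla\mathcal E(\Theta,\nu)\|\le r$. Let $Z$ be the set of all such pairs for $r=r_0$.

The bound $|\mathcal F(w)|\le C\|w\|$ persists for complex $w$ with $\|\operatorname{Im}w\|\le1/B$. Together with Lemma 1, it shows that $\mathcal E_0$ and $\mathcal E$ are holomorphic and bounded by $C$ within a constant distance of the real set $\{\|\Theta\|\le R+1,\ \nu^2\le(L+1)/R\}$. Here $\|\Theta\|^2$ is extended as a sum of squares.

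*Step 2: $\nabla\mathcal E_0$ stays near a subspace of bounded dimension.* Fix $\varepsilon\in(0,1)$. By (7), there is a set $A_\varepsilon\supseteq A$ of size at most $C(\varepsilon)$ with $\sum_{j\notin A_\varepsilon}b_j^2\le\varepsilon^2$. Indeed, $A$ itself works if $|\mathcal T|\ge C/\varepsilon^2$. Otherwise add a bounded number of top levels of every tree.

Let $U\subseteq\mathbb R^d$ be spanned by the top $\min(d,\lceil\varepsilon^{-2}\rceil)$ eigenvectors of $\mathbb E[xx^\top]$. This matrix has trace at most $B^2$. So for $u\perp U$ and either group,
$$\mathbb E[(u^\top x)^2\mid a]\le B^2\varepsilon^2\|u\|^2/\pi_0.$$
Let $\mathcal S_\varepsilon$ be the space of matrices whose rows lie in $U$ and vanish outside $A_\varepsilon$. Its dimension is at most $C(\varepsilon)$. We claim that
$$\operatorname{dist}(\nabla\mathcal E_0(\Theta),\mathcal S_\varepsilon)\le C\varepsilon\qquad(\|\Theta\|\le R+1),\tag{9}$$
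with $C$ independent of $\varepsilon$.

By (1), a row $j\notin A_\varepsilon$ of $\nabla\mathcal E_0$ has norm at most $Cb_j$, so these rows contribute $C\varepsilon$. Now let $\Delta$ be a unit matrix with rows $\Delta_j\perp U$. Then
$$|\langle\nabla\mathcal E_0,\Delta\rangle|\le C\,\mathbb E\|\Delta x\|+C\sum_{j\in A}\sum_{k=0}^1\mathbb E\big[|\Delta_j^\top x|\;\big|\;a=k\big]\le C\varepsilon.$$
This proves (9).

*Step 3: few small eigenvalues.* Let $(\Theta,\nu)\in Z$ and let $\Delta\perp\mathcal S_\varepsilon$ be a unit matrix. On $[0,1]$, the function $t\mapsto\langle\nabla\mathcal E_0(\Theta+t\Delta),\Delta\rangle$ is bounded by $C\varepsilon$, by (9). Its second derivative is bounded by $C$, by Step 1. Taylor's formula at $t=\sqrt\varepsilon$ gives
$$|\nabla^2\mathcal E_0(\Theta)[\Delta,\Delta]|\le C\sqrt\varepsilon.$$
By (8), $\nabla^2\mathcal E_1\succeq(\mu/2)\mathrm{Id}$ on the convex set $\mathcal K_A$. Choose $\varepsilon$ so that $C\sqrt\varepsilon\le\mu/4$. Then $\nabla^2\mathcal E(\Theta,\nu)$ is at least $\mu/4$ on a subspace of codimension $\dim\mathcal S_\varepsilon+1$. By the min-max principle, it has at most that many eigenvalues below $\mu/4$. Proposition 2 therefore applies at every point of $Z$, with a common radius $\rho$ and a common constant.

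*Step 4: covering $Z$.* For two points of $Z$, strong convexity of $\mathcal E_1$ gives
$$\tfrac\mu2\|\Theta-\Theta'\|\le\|\nabla\mathcal E_0(\Theta)-\nabla\mathcal E_0(\Theta')\|+R|\nu^2-\nu'^2|+2r_0.$$
Use (9) with a new value $\varepsilon'$. The pairs $(\nabla\mathcal E_0(\Theta),\nu)$ lie within $C\varepsilon'$ of a bounded set of bounded dimension, so they split into $C(\varepsilon')$ classes of diameter at most $C\varepsilon'$.

Choose $\varepsilon'$ and $r_0\le\rho$ small enough that the corresponding classes of $Z$ have diameter at most $\rho$. Applying Proposition 2 at one point of each class proves the lemma for $\mu>0$.

For $\mu=0$, let $A$ contain all nodes and use Step 1. Cover $Z$ by a number of balls depending on $md$, and apply Proposition 2 with $k=md+1$. ∎

### A.5 Proof of Theorem 1

Consider an epoch with $n$ instances. A $W$-weighted sum of a function equals the sum of its tensor Chebyshev interpolant over the instances. For $\Theta\in\mathcal K$ and $0<\|w\|\le R$, consider the following functions of $x$:
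$$\varphi_y(\Theta x),\qquad\nabla\varphi_y(\Theta x)\,x^\top,\qquad\frac{g(w^\top x)-1/2}{\|w\|},\qquad g'(w^\top x)\,x.$$
By Lemma 1 and the boundedness of $g'$ on $\{|\operatorname{Im}z|\le1\}$, they are holomorphic on $\|\operatorname{Im}x\|\le\eta_0/R$, with norm at most $C(1+\|x\|)$. This tube contains a product of Bernstein ellipses around $[-B,B]^d$. Their parameter $\varrho>1$ depends on $d$ but not on the forest.

We apply two classical facts in each variable (Trefethen, 2013, Theorems 4.1 and 8.1). First, a function bounded by $M$ on this product has Chebyshev coefficients of norm at most $2^dM\varrho^{-|\beta|}$, for $\beta\in\mathbb N^d$. Second, interpolation maps each Chebyshev basis polynomial to a Chebyshev basis polynomial, and fixes those with $\max_i\beta_i\le q$. The interpolation error on the cube is therefore at most
$$2^{d+1}M\sum_{\max_i\beta_i>q}\varrho^{-|\beta|}\le1/n,$$
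for $C_d$ large enough.

Interpolation reproduces constants, so the group counts are exact. By the perturbation bound after (4), for every sample,
$$\sup_{\mathcal K}\big(\|\nabla\widetilde\Phi-\nabla\widehat\Phi\|+|\widetilde\Phi-\widehat\Phi|\big)\le C/n.\tag{10}$$
This $C$ is size-free, because $d$ enters only through the choice of $q$.

The routine thus takes projected gradient steps on $\widehat\Phi$ with gradient error at most $C/n$. Sum (6) for $\widehat\Phi$ over the $n$ steps. The range of $\widehat\Phi$ is at most $2RL$, so the shortest step has $r^2\le C/n$. Moreover, every iterate has $\widehat\Phi\le\widehat\Phi(\Theta_0)+C/n$. By (5), the output $Y$ satisfies
$$s(Y)\le\frac C{\sqrt n}+\sup_{\mathcal K}\|\nabla\widehat\Phi-\nabla\Phi\|,\qquad\Phi(Y)\le\Phi(\Theta_0)+\frac Cn+2\sup_{\mathcal K}|\widehat\Phi-\Phi|.$$

At time $t\ge2$, the last completed epoch has $n\ge t/4$. Lemma 2 gives the bounds at time $t$, and summing over $t$ gives the bound on $\Psi_T$.

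A global minimizer $Y$ of $\widetilde\Phi$ satisfies $0\in\nabla\widetilde\Phi(Y)+\mathcal N(Y)$. The last assertion therefore follows directly from (10) and Lemma 2. ∎

### A.6 Proof of Theorem 2

**Tracking error.** The rounds are i.i.d. Within a round, $(x,y)$ has the population law and $x^0,x^1$ have the two conditional laws. Therefore (3), evaluated at $\mathbb ES(\Theta)=(\bar v,\bar\phi,\bar u,\bar J)$, equals $\nabla\Phi(\Theta)$.

The statistic $S$ is bounded and Lipschitz on $\mathcal K$ with size-free constants. For $v$, this was shown in Appendix A.2. The entries $\phi_j$ and $J_j$ are Lipschitz in $w_j$ and vanish at zero. The vector $u$ is bounded and does not depend on $\Theta$.

Up to the factor $\lambda$, the fairness error in row $j$ of (3) is
$$\big(\psi(\hat\phi_j)-\psi(\bar\phi_j)\big)(\hat u+\bar J_j)+\psi(\bar\phi_j)(\hat u-\bar u)+\psi(\hat\phi_j)(\hat J_j-\bar J_j).$$
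Since $\hat u$ is an ordinary average, $\|\hat u+\bar J_j\|\le C$. Also $\sum_j\psi(\bar\phi_j)^2\le CR^2$ and $|\psi|\le\delta$. Hence
$$\|G-\nabla\Phi(\Theta)\|\le C\|\widehat S-\mathbb ES(\Theta)\|.$$

Fix an epoch and put $N=I^3$. Within segment $i$, the error of $\widehat S$ is a martingale with at most $2n_i$ increments, each of norm at most $C/n_i$. A Hilbert space martingale with increments bounded by $c_1,c_2,\dots$ ever reaches norm $u$ with probability at most $2\exp(-u^2/(2\sum_tc_t^2))$ (Pinelis, 1994, Theorem 3.5).

Let $\varepsilon_i$ be the largest gradient error in segment $i$, or zero if the segment is not run. Then
$$\Pr(\varepsilon_i>u\tau_i)\le2(ei)^{-K^2u^2/C}.$$
Call segment $i$ *bad* if $\varepsilon_i>\tau_i/4$, and *good* otherwise. For $K$ large, integrating the tail gives
$$\Pr(i\text{ bad})\le i^{-6},\qquad\mathbb E[\varepsilon_i^2;\,i\text{ bad}]\le\tau_i^2i^{-6}.\tag{11}$$
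Let $i_b$ be the last bad index, or zero if there is none. Then $\mathbb E\,i_b^3\le C$ and $\Pr(i_b>I/2)\le CI^{-5}$. The schedule also gives
$$KN^{-1/2}\le\tau_i\le K\min\Big\{i^{3/2}N^{-1/2},\ \sqrt{\log(eI)}/I\Big\}.\tag{12}$$

**Descent.** Take $K\ge2L$ and $K>8RL$. A move in segment $i$ has length $\gamma=1/n_i\le\tau_i/(2L)$ and is made only when $r>\tau_i$. It therefore stays between $\Theta$ and $Y$. By (5), it raises $\Phi$ by at most $\gamma\varepsilon_i$. In a good segment,
$$\Phi(\Theta)-\Phi(\Theta^+)\ge\gamma r/2,\qquad s(Y)\le3r,\qquad r\le2L.\tag{13}$$
The last bound follows from $r\le\|G\|\le L+r/4$.

A completed good segment thus lowers $\Phi$ by at least $\tau_i/2$. For $i>I/2$ we have $n_i=I^2$ and $\tau_i\ge K/I$. If all these segments were good and completed, $\Phi$ would fall by at least $K/4>2RL$, which is impossible. Hence the search fails to stop with probability at most $CI^{-5}\le C/N$.

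Let $i_*$ be the stopping segment and $Y_k$ the output of the epoch. If the search stops, (5) gives $s(Y_k)\le2\tau_{i_*}+\varepsilon_{i_*}$. Using (11), (12) and $s\le L$,
$$\mathbb E\,s(Y_k)^2\le C\,\mathbb E[\tau_{i_*}^2;\text{ stop}]+C/N\le CN^{-2/3}\log N.\tag{14}$$
By (6), when the search stops,
$$\Phi(Y_k)-\Phi(\Theta_0)\le\sum_{i\text{ bad}}\varepsilon_i+\varepsilon_{i_*}^2/L.$$
Together with (11) and (12), this gives
$$\mathbb E\big(\Phi(Y_k)-\Phi(\Theta_0)\big)_+\le C/\sqrt N.\tag{15}$$

**Length of the path.** Now assume (A4), and consider any run of consecutive good, completed segments. We show that it has at most $\Lambda=C\log^CN$ segments.

If $\mu>0$, we first confine the run to one set $\mathcal K_A$. By (12), we may assume $\tau_i\le\mu\alpha$ for all $i$. This excludes only a bounded number of epochs, for which $s\le L$ suffices.

Let $A$ contain the nodes with $\|w_j\|>\alpha$ at the start of the run. Add the nodes whose row of the task gradient exceeds $\mu\alpha/4$ in norm somewhere on $\mathcal K$. That row is bounded by $Cb_j$, so (7) gives $|A|\le R^2/\alpha^2+C$, which is size-free.

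Suppose that $j\notin A$ and $\|w_j\|\le\alpha$. By (8) and $\nabla\Omega(0)=0$,
$$\|w_j-G_j/L\|\le\Big(1-\frac\mu{2L}\Big)\alpha+\frac{\mu\alpha/4+\tau_i/4}L\le\alpha.$$
Projection onto $\mathcal K$ only shrinks rows, and $\Theta^+$ lies between $\Theta$ and $Y$. By induction, all points $\Theta$ and $Y$ of the run lie in $\mathcal K_A$. If $\mu=0$, simply let $A$ contain all nodes.

Fix a dyadic number $\varrho$ and consider the moves of the run with $r\in(\varrho/2,\varrho]$. By (13), their intervals $[\Phi(\Theta^+),\Phi(\Theta)]$ have disjoint interiors and lengths at least $\gamma\varrho/4$. Both $\Theta$ and $\Theta^+$ are within $r/L$ of $Y$. So each interval lies within distance $\varrho$ of the value $\Phi(Y)\in V_A(3\varrho)$.

By Lemma 3, the $\varrho$-neighbourhood of $V_A(3\varrho)$ has measure at most $C\varrho\log^C(e+1/\varrho)$. The moves under consideration therefore have total length at most $C\log^C(e+1/\varrho)$. All moves have $N^{-1/2}\le r\le2L$, so only $C\log N$ values of $\varrho$ occur. Each completed segment has length one, which proves the bound $\Lambda$.

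It follows that $i_*\le i_b+\Lambda+1$. By (12) and the first inequality in (14),
$$\mathbb E\,s(Y_k)^2\le\frac{C\,\mathbb E(i_b+\Lambda+1)^3}N\le\frac{C\log^CN}N.\tag{16}$$
Here $C$ is size-free if $\mu>0$, and depends also on $md$ if $\mu=0$.

**From rounds to instances.** Split the stream into consecutive pairs. Each pair independently contains both groups with probability at least $\pi_0$, and every such pair contains the end of a round. By a Chernoff bound, except with probability $Ce^{-t/C}$, the last epoch completed before time $t$ has $8^k\ge t/C$. Therefore
$$\mathbb E\,s(\Theta_t)^2\le\sum_{k:\,8^k\ge t/C}\mathbb E\,s(Y_k)^2+Ce^{-t/C}.$$
Substituting (14) or (16), with $N=8^k$, gives the bounds at time $t$. Averaging them gives the bounds on $\Psi_T$. The same argument applied to (15) gives the bound on $\mathbb E\,\Phi(\Theta_t)$. ∎

### A.7 Proof of Theorem 3

Take one tree with scalar leaves, equal to $+1$ in the left subtree of the root and $-1$ in the right subtree. Let $x$ always be the first basis vector, let $a$ be an independent fair coin, and let $y\sim\mathrm{Bernoulli}(u)$ with $u\in[0.45,0.55]$. The loss is $\mathcal L(f,y)=\log(1+e^f)-yf$.

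Then $\mathcal F\equiv0$ and $f=\tanh(b/2)$, where $b=\langle\Theta,E\rangle$ is the first coordinate of the root weight and $E$ is the corresponding unit matrix. Hence
$$\nabla\Phi_u(\Theta)=(g(f)-u)\,f'(b)\,E+\mu\Theta,\qquad f'(b)\ge0.39\quad(|b|\le1).$$
We claim that for all $\Theta\in\mathcal K$ and all $u,u'\in[0.45,0.55]$,
$$s_u(\Theta)+s_{u'}(\Theta)\ge|u-u'|/3.\tag{17}$$
There are three cases.

- If $\|\Theta\|<1$, each $s$ is a gradient norm. The two gradients differ by at least $0.39|u-u'|$.
- If $\|\Theta\|=1$ and $|b|>1/2$, then $|g(f)-1/2|>0.06$, so $g(f)-u$ and $g(f)-u'$ have the sign of $b$. Both gradients have nonnegative inner product with $\Theta$, so each $s$ is again a gradient norm.
- If $\|\Theta\|=1$ and $|b|\le1/2$, each $s$ is at least the norm of the gradient's component tangent to the sphere. These components differ by $|u-u'|f'(b)\sqrt{1-b^2}\ge|u-u'|/3$.

Fix $t$, put $\Delta=1/(20\sqrt t)$, and let $u\in[0.45,0.5]$. The laws of the first $t$ instances under $u$ and $u+\Delta$ have Kullback–Leibler divergence at most $5t\Delta^2=1/80$. By Pinsker's inequality, their total variation distance is at most $1/2$. With (17), this gives, for any learner,
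$$\mathbb E_u\,s_u(\Theta_t)^2+\mathbb E_{u+\Delta}\,s_{u+\Delta}(\Theta_t)^2\ge\Delta^2/36.$$

Integrate over $u\in[0.45,0.5]$. Under the uniform prior on $[0.45,0.55]$, the expected value of $s(\Theta_t)^2$ is then at least an absolute constant times $1/t$. This prior does not depend on $t$, so we may sum over $t\le T$. Some $u$ therefore has $\Psi_T\ge c_0\log(eT)/T$. ∎
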